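\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mf}{\mathcal{M}_f}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\defend}{\hfill$\blacktriangleleft$}

\title{Heavy-Tailed Privacy Without Tail Estimates:\\ The Laplace Component of Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many parties add noise to a shared statistic, it is convenient to draw the noise from a family that is closed under convolution. Zawacki and Abed showed that one such family, the Symmetric alpha-Stable (SaS) densities with $1\le\alpha<2$, provides pure Differential Privacy. Their proof depends on the positivity of the stable density and on an asymptotic expansion of its tail. In this work, we give a short, self-contained proof that uses neither. The inequality $e^u\ge eu$ implies that SaS noise is the sum of Laplace noise and an independent remainder, so the SaS mechanism inherits the privacy of the Laplace mechanism. The proof covers every $\alpha\in(0,2)$ and every dimension. It also supplies an explicit privacy budget, proportional to the sensitivity of the query divided by the scale of the noise.
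\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}

A published statistic can reveal information about the people whose records produced it. Differential Privacy (DP), due to \citet{dwork06}, limits this disclosure by requiring that no single record have much effect on the distribution of the output. Laplace noise meets the pure form of this requirement. Gaussian noise meets only an approximate form, but it remains Gaussian when independent contributions are summed.

\citet{zawacki23,zawacki25} studied the Symmetric alpha-Stable (SaS) mechanism as a way to have both advantages. Their main result \citep[Theorem 16]{zawacki25} is that, for $\alpha\in[1,2)$, the mechanism is purely differentially private on every bounded query. Stable noise had earlier been used by \citet{ito21} to protect the inputs of linear dynamical systems.

The proof of Zawacki and Abed bounds a ratio of stable densities in two regimes. On compact sets it uses the positivity of the density, for which it cites \citet{nolan20}. At infinity it uses the expansion of \citet{bergstrom52}. One can instead quote the two-sided estimate $p(x)\asymp(1+|x|)^{-1-\alpha}$ for the density $p$; see \citet{blumenthal60} and \citet{du19}. On either route, the substance of the proof is in the quoted analysis of an oscillatory integral. The proof below never estimates the stable density. It compares two elementary functions and concludes that stable noise has a Laplace summand.

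The ingredients have precedents. Splitting off a private summand is a standard use of post-processing \citep[Proposition 2.1]{roth14}. For example, \citet[Theorem 13]{harrison25} split a discrete Laplace variable from a generalized discrete Laplace variable. Factoring a distribution by subtracting L\'evy measures is classical, as are the integral formulas we use; see \citet{sato99} and \citet{kotz01}. Closest to our decomposition is the work of \citet{kwasnicki20} on bell-shaped functions, which builds on \citet{simon15}. It factors stable densities through P\'olya frequency functions, which are limits of convolutions of exponential densities, and the existence of a Laplace factor is implicit there. What we add is a direct derivation of that factor and its application to the SaS mechanism, which we have not seen elsewhere.

This work makes two contributions. First, we prove the theorem of Zawacki and Abed, on the larger range $\alpha\in(0,2)$, using only calculus and textbook facts about characteristic functions. Second, the same proof gives an explicit privacy budget. This confirms for all $\alpha\in(0,2)$ the inverse relation between budget and scale, which they proved for $\alpha=1$ and examined numerically for other values.

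Section \ref{sec:background} collects the background, and Section \ref{sec:sas} recalls the SaS mechanism. Section \ref{sec:priv} contains the whole proof of the main theorem. Section \ref{sec:scale} discusses the resulting budget, and Section \ref{sec:conclusion} concludes.

\section{BACKGROUND}
\label{sec:background}

We begin by fixing notation and listing the facts that we take as known.

\subsection{Differential Privacy}

Two datasets are \emph{neighbors}, written $\Dc_1\simeq\Dc_2$, if one is obtained from the other by adding or removing one record.

\begin{definition}[Query and Sensitivity]
A query is a function $f$ from datasets to $\mathbb{R}^m$. Its $\ell_1$-sensitivity is
\[
\Delta_1:=\sup_{\Dc_1\simeq\Dc_2}\|f(\Dc_1)-f(\Dc_2)\|_1 .
\]
In particular, every bounded query has $\Delta_1<\infty$. \defend
\end{definition}

\begin{definition}[Pure Differential Privacy]
A randomized mechanism $\Mf$ with values in $\mathbb{R}^m$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if
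\begin{equation}
\label{eqn:pureDP}
\Pr[\Mf(\Dc_1)\in\Xc]\le e^{\varepsilon}\Pr[\Mf(\Dc_2)\in\Xc]
\end{equation}
for all $\Dc_1\simeq\Dc_2$ and all Borel sets $\Xc\subseteq\mathbb{R}^m$. It satisfies pure Differential Privacy if this holds for some finite $\varepsilon$, called the privacy budget. \defend
\end{definition}

\subsection{Characteristic Functions}

The characteristic function of a real random variable $X$ is $t\mapsto\mathbb{E}[e^{itX}]$. We use the following standard facts \citep[Chapter XV]{feller71}.
\begin{itemize}
\item The characteristic function of a sum of independent variables is the product of their characteristic functions.
\item A characteristic function $\varphi$ determines the distribution. If $\varphi$ is integrable, the distribution has the continuous density $\frac{1}{2\pi}\int\varphi(t)e^{-itx}\,dt$.
\item A pointwise limit of characteristic functions that is continuous at $0$ is a characteristic function (L\'evy's continuity theorem).
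\end{itemize}

The Laplace distribution $\mathrm{Lap}(b)$, for $b>0$, has density $e^{-|x|/b}/(2b)$. Taking real parts in
\begin{equation}
\label{eqn:exp}
\int_0^\infty e^{itx}e^{-x/b}\,dx=\frac{b+ib^2t}{1+b^2t^2}
\end{equation}
shows that its characteristic function is $1/(1+b^2t^2)$.

\section{The Symmetric alpha-Stable Mechanism}
\label{sec:sas}

For $\alpha\in(0,2)$ and $\gamma>0$, let $\mathrm{SaS}(\alpha,\gamma)$ be the distribution with characteristic function $e^{-|\gamma t|^\alpha}$. Equivalently, it is the distribution with density
\begin{equation}
\label{eqn:sas}
p_{SaS}(x;\alpha,\gamma)=\frac{1}{2\pi}\int_{-\infty}^{\infty}e^{-|\gamma t|^\alpha-itx}\,dt .
\end{equation}
The following is Definition 12 of \citet{zawacki25}.

\begin{definition}[The SaS Mechanism]
The SaS mechanism for a query $f$, with stability parameter $\alpha$ and scale $\gamma$, releases
\[
\Mf(\Dc)=f(\Dc)+(Y_1,\dots,Y_m)^T,
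\]
where the $Y_i$ are independent with distribution $\mathrm{SaS}(\alpha,\gamma)$. \defend
\end{definition}

Our privacy budget is expressed through the constants
\begin{equation}
\label{eqn:const}
I_\alpha:=\int_0^\infty\frac{1-\cos u}{u^{1+\alpha}}\,du,
\qquad
C_\alpha:=\frac{\alpha}{e}\,(2I_\alpha)^{1/\alpha}.
\end{equation}
Both are positive and finite, because $0\le1-\cos u\le\min(2,u^2)$ and $0<\alpha<2$.

\section{Pure Differential Privacy of the SaS Mechanism}
\label{sec:priv}

In this section, we write SaS noise as Laplace noise plus an independent remainder and deduce (\ref{eqn:pureDP}). The remainder comes from the classical compound Poisson construction, which is the easy direction of the L\'evy--Khintchine formula. We include its proof.

\begin{lemma}[Poisson Sums]
\label{lem:poisson}
Let $k\ge0$ be a measurable function on $(0,\infty)$ such that $\int_0^\infty\min(1,x^2)\,k(x)\,dx<\infty$. Then
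\[
\varphi_k(t):=\exp\Big(-\int_0^\infty(1-\cos tx)\,k(x)\,dx\Big)
\]
is a characteristic function.
\end{lemma}

\begin{proof}
Suppose first that $\lambda:=\int_0^\infty k(x)\,dx$ is finite. If $\lambda=0$, take the zero variable. Otherwise, sum an independent $\mathrm{Poisson}(\lambda)$ number of independent variables with density $k(|x|)/(2\lambda)$. Each term has characteristic function $\psi(t)=\lambda^{-1}\int_0^\infty\cos(tx)\,k(x)\,dx$, so the sum has characteristic function
\[
\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\,\psi(t)^j=e^{-\lambda(1-\psi(t))}=\varphi_k(t).
\]
In general, apply this to the integrable functions $k_n=k\,\mathbf{1}_{(1/n,\infty)}$. Since $0\le1-\cos tx\le(2+t^2)\min(1,x^2)$, dominated convergence shows that $\varphi_{k_n}\to\varphi_k$ pointwise and that $\varphi_k$ is continuous. The continuity theorem completes the proof.
\end{proof}

The next lemma is the only step that is specific to stable noise.

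\begin{lemma}[Laplace Component of SaS Noise]
\label{lem:split}
Let $\alpha\in(0,2)$, $\gamma>0$, and $b=\gamma/C_\alpha$. There are independent random variables $L\sim\mathrm{Lap}(b)$ and $R$ such that $L+R\sim\mathrm{SaS}(\alpha,\gamma)$.
\end{lemma}

\begin{proof}
For every real $t$,
\begin{align}
|\gamma t|^\alpha&=\int_0^\infty(1-\cos tx)\,\frac{2}{x}\Big(\frac{\alpha b}{ex}\Big)^{\alpha}dx,
\label{eqn:levy-sas}\\
\ln(1+b^2t^2)&=\int_0^\infty(1-\cos tx)\,\frac{2}{x}\,e^{-x/b}\,dx.
\label{eqn:levy-lap}
\end{align}
Indeed, both identities hold at $t=0$. For $t\neq0$, the substitution $u=|t|x$ turns the right side of (\ref{eqn:levy-sas}) into $2I_\alpha(\alpha b|t|/e)^\alpha=|C_\alpha bt|^\alpha=|\gamma t|^\alpha$. The right side of (\ref{eqn:levy-lap}) has $t$-derivative $2\int_0^\infty\sin(tx)e^{-x/b}\,dx$. By (\ref{eqn:exp}), this equals $2b^2t/(1+b^2t^2)$, the derivative of the left side.

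Now take $u=x/(\alpha b)$ in the inequality $e^u\ge eu$ and raise both sides to the power $-\alpha$. This gives
\begin{equation}
\label{eqn:key}
k(x):=\frac{2}{x}\Big[\Big(\frac{\alpha b}{ex}\Big)^{\alpha}-e^{-x/b}\Big]\ge0,\qquad x>0 .
\end{equation}
Since $k(x)$ is at most a constant times $x^{-1-\alpha}$, Lemma \ref{lem:poisson} provides a variable $R$ with characteristic function $\varphi_k$. Subtracting (\ref{eqn:levy-lap}) from (\ref{eqn:levy-sas}) shows that
\[
\varphi_k(t)=(1+b^2t^2)\,e^{-|\gamma t|^\alpha}.
\]
Hence, if $L\sim\mathrm{Lap}(b)$ is independent of $R$, then $L+R$ has characteristic function $e^{-|\gamma t|^\alpha}$.
\end{proof}

The main theorem now follows from the usual argument for the Laplace mechanism \citep{dwork06}, applied with the remainder held fixed.

\begin{theorem}[The SaS Mechanism is $\varepsilon$-DP]
\label{thm:main}
Let $\alpha\in(0,2)$ and $\gamma>0$, and let $f$ be a query with values in $\mathbb{R}^m$ and sensitivity $\Delta_1<\infty$. Then the SaS mechanism $\Mf$ is $\varepsilon$-DP with
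\begin{equation}
\label{eqn:budget}
\varepsilon=C_\alpha\,\frac{\Delta_1}{\gamma}.
\end{equation}
In particular, it satisfies pure Differential Privacy for every bounded query and every $\alpha\in[1,2)$.
\end{theorem}

\begin{proof}
Let $b=\gamma/C_\alpha$, so that $\varepsilon=\Delta_1/b$. Apply Lemma \ref{lem:split} independently in each coordinate. The noise vector is then distributed as $\mathbf{L}+\mathbf{R}$, where $\mathbf{L}$ has density $q(\x)=(2b)^{-m}e^{-\|\x\|_1/b}$ and $\mathbf{R}$ is independent of $\mathbf{L}$. By the triangle inequality, $q(\x)\le e^{\varepsilon}q(\x')$ whenever $\|\x-\x'\|_1\le\Delta_1$. For $\Dc_1\simeq\Dc_2$ and a Borel set $\Xc$, conditioning on $\mathbf{R}$ therefore gives
\begin{align*}
\Pr[\Mf(\Dc_1)\in\Xc]
&=\mathbb{E}\int_{\Xc}q\big(\x-\mathbf{R}-f(\Dc_1)\big)\,d\x\\
&\le e^{\varepsilon}\,\mathbb{E}\int_{\Xc}q\big(\x-\mathbf{R}-f(\Dc_2)\big)\,d\x
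=e^{\varepsilon}\Pr[\Mf(\Dc_2)\in\Xc].\qedhere
\end{align*}
\end{proof}

\begin{remark}[The Gaussian Endpoint]
At $\alpha=2$, the integral $I_\alpha$ diverges at the origin and the construction breaks down. This is as it must be, since the Gaussian mechanism is not purely differentially private.
\end{remark}

\section{Scaling of the Privacy Budget}
\label{sec:scale}

The proof of the main theorem is complete. In this section, we evaluate its constant and show that (\ref{eqn:budget}) has the correct order for large $\gamma$.

\begin{remark}[Value of the Constant]
Insert $u^{-1-\alpha}=\Gamma(1+\alpha)^{-1}\int_0^\infty s^\alpha e^{-su}\,ds$ into (\ref{eqn:const}). Tonelli's theorem, (\ref{eqn:exp}), and Euler's beta integral give
\[
I_\alpha=\frac{1}{\Gamma(1+\alpha)}\int_0^\infty\frac{s^{\alpha-1}}{1+s^2}\,ds
=\frac{\pi}{2\,\Gamma(1+\alpha)\sin(\pi\alpha/2)} .
\]
Consequently,
\[
C_\alpha=\frac{\alpha}{e}\Big(\frac{\pi}{\Gamma(1+\alpha)\sin(\pi\alpha/2)}\Big)^{1/\alpha}.
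\]
For example, $C_1=\pi/e\approx1.16$, $C_{1.5}\approx1.23$, and $C_{1.9}\approx2.47$.
\end{remark}

\citet[Eq.~(41)]{zawacki25} ask whether the privacy budget is proportional to $\Delta_1/\gamma$. For $\alpha\in(1,2)$, they bound the privacy loss by $O(\Delta_1/\gamma)$ at each fixed observation, and they note that this does not control the maximum over observations. Theorem \ref{thm:main} controls that maximum. With an unspecified constant, such a bound also follows from the density and gradient estimates recalled by \citet{du19}. We next record the matching lower bound.

\begin{corollary}[Large Scale Behavior]
\label{cor:scale}
Let $\alpha\in(0,2)$ and $0<\Delta_1<\infty$, and let $\varepsilon^*(\gamma)$ be the smallest budget for which the SaS mechanism satisfies (\ref{eqn:pureDP}). There is a constant $K_\alpha\in(0,C_\alpha]$, depending only on $\alpha$, such that $\varepsilon^*(\gamma)\le K_\alpha\Delta_1/\gamma$ for all $\gamma>0$ and
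\[
\lim_{\gamma\to\infty}\gamma\,\varepsilon^*(\gamma)=K_\alpha\Delta_1 .
\]
\end{corollary}

\begin{proof}
Write $p(u)=p_{SaS}(u;\alpha,1)$. By (\ref{eqn:sas}), $p$ is even and continuously differentiable. Lemma \ref{lem:split} gives
\[
p(u)=\frac{C_\alpha}{2}\,\mathbb{E}\big[e^{-C_\alpha|u-R|}\big]
\]
for every $u$, since both sides are continuous densities of the same distribution. Thus $p>0$, and $g:=\ln p$ is $C_\alpha$-Lipschitz. Put $K_\alpha:=\sup|g'|\le C_\alpha$. This is positive because $p$ is not constant, and it equals $\sup g'$ because $g'$ is odd.

The output densities are continuous and positive, so $\varepsilon^*(\gamma)$ is the supremum, over $\x$ and $\Dc_1\simeq\Dc_2$, of their log-ratio
\[
\mathcal{L}_{\Dc_1\|\Dc_2}(\x)=\sum_{i=1}^m\Big[g\Big(\frac{x_i-f(\Dc_1)_i}{\gamma}\Big)-g\Big(\frac{x_i-f(\Dc_2)_i}{\gamma}\Big)\Big].
\]
By the mean value theorem, this is at most $K_\alpha\Delta_1/\gamma$.

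For the lower bound, fix $u\in\mathbb{R}$ and $\Dc_1\simeq\Dc_2$. Put $h=f(\Dc_1)-f(\Dc_2)$ and choose $x_i=f(\Dc_2)_i-\operatorname{sgn}(h_i)\,\gamma u$. Since $g$ is even,
\[
\gamma\,\varepsilon^*(\gamma)\ge\gamma\sum_{i=1}^m\Big[g\Big(u+\frac{|h_i|}{\gamma}\Big)-g(u)\Big]\longrightarrow g'(u)\,\|h\|_1
\quad\text{as }\gamma\to\infty .
\]
Taking the supremum over $u$ and over neighboring pairs gives $\liminf_{\gamma\to\infty}\gamma\,\varepsilon^*(\gamma)\ge K_\alpha\Delta_1$.
\end{proof}

The constant $C_\alpha$ need not be optimal. For the Cauchy density, $K_1=\sup_u 2|u|/(1+u^2)=1$, in agreement with the calculation of Zawacki and Abed. In that case, (\ref{eqn:budget}) exceeds the smallest budget by less than $16\%$ once $\gamma$ is large.

\section{Concluding Remarks}
\label{sec:conclusion}

We have shown that the output of the SaS mechanism can be produced by running the Laplace mechanism and then adding noise that does not depend on the data. The reason is the pointwise comparison (\ref{eqn:key}) between a power and an exponential. This comparison takes the place of the support lemma, the tail expansion, and the compactness argument of the original proof. It also gives a rule for setting the noise: for any $\alpha\in(0,2)$ and in any dimension, the scale $\gamma=C_\alpha\Delta_1/\varepsilon$ guarantees $\varepsilon$-Differential Privacy.

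\begin{thebibliography}{99}

\bibitem[Bergstr\"om(1952)]{bergstrom52}
H.~Bergstr\"om. On some expansions of stable distribution functions. \emph{Arkiv f\"or Matematik}, 2:375--378, 1952.

\bibitem[Blumenthal and Getoor(1960)]{blumenthal60}
R.~M. Blumenthal and R.~K. Getoor. Some theorems on stable processes. \emph{Transactions of the American Mathematical Society}, 95:263--273, 1960.

\bibitem[Du and Zhang(2019)]{du19}
K.~Du and X.~Zhang. Optimal gradient estimates of heat kernels of stable-like operators. \emph{Proceedings of the American Mathematical Society}, 147:3559--3565, 2019.

\bibitem[Dwork et~al.(2006)]{dwork06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, pages 265--284, 2006.

\bibitem[Dwork and Roth(2014)]{roth14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

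\bibitem[Feller(1971)]{feller71}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem[Harrison and Manurangsi(2025)]{harrison25}
C.~Harrison and P.~Manurangsi. Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\varepsilon$ regime. arXiv:2504.05202, 2025.

\bibitem[Ito et~al.(2021)]{ito21}
K.~Ito, Y.~Kawano, and K.~Kashima. Privacy protection with heavy-tailed noise for linear dynamical systems. \emph{Automatica}, 131:109732, 2021.

\bibitem[Kotz et~al.(2001)]{kotz01}
S.~Kotz, T.~J. Kozubowski, and K.~Podg\'orski. \emph{The Laplace Distribution and Generalizations}. Birkh\"auser, 2001.

\bibitem[Kwa\'snicki(2020)]{kwasnicki20}
M.~Kwa\'snicki. A new class of bell-shaped functions. \emph{Transactions of the American Mathematical Society}, 373, 2020. arXiv:1710.11023.

\bibitem[Nolan(2020)]{nolan20}
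J.~P. Nolan. \emph{Univariate Stable Distributions}. Springer, 2020.

\bibitem[Sato(1999)]{sato99}
K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem[Simon(2015)]{simon15}
T.~Simon. Positive stable densities and the bell-shape. \emph{Proceedings of the American Mathematical Society}, 143, 2015. arXiv:1302.0956.

\bibitem[Zawacki and Abed(2023)]{zawacki23}
C.~C. Zawacki and E.~H. Abed. The symmetric alpha-stable privacy mechanism. arXiv:2311.17789, 2023.

\bibitem[Zawacki and Abed(2025)]{zawacki25}
C.~C. Zawacki and E.~H. Abed. Heavy-tailed privacy: The symmetric alpha-stable privacy mechanism. arXiv:2504.18411, 2025.

\end{thebibliography}

\end{document}
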